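\documentclass[11pt,oneside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\V}{\mathbf{V}}
\DeclareMathOperator{\MS}{MS}
\DeclareMathOperator{\sign}{sign}
\newcommand{\loss}{\mathsf{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{Optimal variance-regularized risk minimization\\with concomitant trimming}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of a weighted sum of the loss mean and standard deviation (SD) when only the variance is known to be finite. Holland (2023) linked a concomitant scaling objective to this criterion, in a population limit and up to a factor of eight. We identify that link exactly, and then replace it by a finite-sample one with no loss of constants. With high probability, and for all decisions at once, our estimates are \emph{exactly} the loss mean and SD under a slight reweighting of the true distribution, even if part of the sample is adversarial. The resulting mean-SD estimate is locally minimax, up to an absolute constant, at every distribution with finite variance and for every weight on the SD. For learning under moment bounds we prove matching upper and lower bounds on the excess mean-SD, including a necessary logarithmic factor.
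\end{abstract}

\tableofcontents

\section{Introduction}

A learning algorithm is most often judged by the expectation of a random loss $\loss(h):=\ell(h;\mathsf Z)$, where $h\in\HH$ is a decision and $\mathsf Z\sim\mu$ is a data point. When occasional large losses matter, it is natural to charge for dispersion too. A classical way of doing so, rooted in portfolio selection \cite{markowitz}, is the \emph{mean-SD} criterion
\begin{align}\label{eq:ms}
\MS_\mu(h;\lambda):=\E_\mu\loss(h)+\sqrt{\lambda\V_\mu\loss(h)},\qquad\lambda\ge0,
\end{align}
where $\V_\mu$ denotes variance. Maurer and Pontil \cite{maurer} studied its sample version, and Duchi and Namkoong \cite{duchi} gave a convex surrogate. Both are sensitive to outlying losses.

Holland \cite{holland} posed the task of minimizing (\ref{eq:ms}) assuming only that $\E_\mu\loss(h)^2<\infty$ for each $h$. This is our standing assumption as well. He proposed an objective with a jointly optimized threshold and scale. His Proposition 1 relates its population version to mean-SD sums, in a limit and up to constants. His Proposition 3 shows that the empirical threshold concentrates when the decision and the scale are fixed. These results do not bound the mean-SD of the learned decision, and they leave open how well (\ref{eq:ms}) can be estimated or minimized from $n$ observations.

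In this paper we answer both questions. The main idea is to estimate the mean and variance together, requiring the pair to be compatible with a trimmed mean of \emph{every} quadratic function of the loss. We review earlier work in \S\ref{sec:robust}--\S\ref{sec:sun}, set up a benchmark in \S\ref{sec:benchmark}, and summarize our contributions in \S\ref{sec:overview}. The results are in \S\ref{sec:theory}, the main one being Theorem \ref{thm:main}. Proofs are in the appendix.

\section{Background}

Throughout, $\mathsf Z_1,\dots,\mathsf Z_n$ is an IID sample from $\mu$. The learner sees a version $\widetilde{\mathsf Z}_1,\dots,\widetilde{\mathsf Z}_n$ in which an adversary, who may inspect the sample, has replaced at most $\eta n$ points. The setting of \cite{holland} is $\eta=0$. The observed losses are $\loss_i(h):=\ell(h;\widetilde{\mathsf Z}_i)$. The letters $c$ and $C$ denote positive absolute constants that may change between appearances, and $\|\cdot\|_p$ is the norm of $L^p(\mu)$.

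\subsection{Robust estimation of means and variances}\label{sec:robust}

A finite variance is enough to estimate a mean with sub-Gaussian accuracy \cite{catoni}, even with the optimal constant and without knowing the variance \cite{leevaliant}. Trimming adds robustness to contamination \cite{lugosi}. Oliveira and Resende \cite{oliveira} proved bounds for trimmed means that hold uniformly over a function class, in terms of its complexity and its largest moments.

Dang, Lee, Song and Valiant \cite{dang} went beyond the worst case. For each distribution on the line they construct a hard alternative with density ratio at most $2$, and they show that median-of-means matches the resulting lower bound. Their result concerns the mean of a single variable.

The variance is harder, because the squared loss need only be integrable. Hammouda, Minsker and Ndaoud \cite{hammouda} recently found, up to constants, the best multiplicative factor within which it can be estimated over certain classes of finite-variance distributions. For (\ref{eq:ms}) we need additive accuracy. We also need to treat the two moments jointly, since their errors may cancel.

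\subsection{The modified Sun-Huber objective}\label{sec:sun}

Sun \cite{sun} estimates a mean by fitting location and scale in one convex program; see \cite{rubtsov} for recent finite-sample bounds for an estimator of this type. With $\rho(x):=\sqrt{x^2+1}-1$, Holland's modification has the population form
\begin{align}\label{eq:crit}
\mathrm C_\mu(h;a,b):=\alpha a+\beta b+\lambda b\E_\mu\rho\left(\frac{\loss(h)-a}{b}\right).
\end{align}
His algorithm sets $\alpha=\beta=\beta_0/\sqrt n$ and minimizes the empirical version over $h\in\HH$, $a\in\RR$ and $b>0$. The link to (\ref{eq:ms}) is \cite[Prop.~1]{holland}: if $\alpha/\sqrt\beta\to\widetilde\alpha$ as $\beta\to0_+$, then
\begin{align}\label{eq:old1}
\widetilde\alpha a+\tfrac12\sqrt{\lambda\E_\mu(\loss(h)-a)^2}\le\lim_{\beta\to0_+}\min_{b>0}\frac{\mathrm C_\mu(h;a,b)}{\sqrt\beta}\le\widetilde\alpha a+4\sqrt{\lambda\E_\mu(\loss(h)-a)^2}.
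\end{align}
The finite-sample result is \cite[Prop.~3]{holland}. For fixed $h$ and $b$, under a condition relating $b$ to the variance, the empirical minimizer $\mathsf A_n$ in $a$ satisfies, with probability at least $1-\delta$,
\begin{align}\label{eq:old3}
\left|\mathsf A_n-\E_\mu\loss(h)+\frac{2\alpha b}{\lambda}\right|\le2\left(\frac{\V_\mu\loss(h)}{b}+\frac{b\log(2/\delta)}{n}\right).
\end{align}

\subsection{A benchmark for each distribution}\label{sec:benchmark}

No rate for (\ref{eq:ms}) holds uniformly over distributions of bounded variance, since all the variance may sit on an event too rare to be observed. A sharp guarantee under our assumption must therefore depend on $\mu$.

Let $\NN_\mu(\gamma,\zeta)$ be the set of probability measures $\nu=(1+D)\mu$ such that
\begin{align}\label{eq:nbhd}
|D|\le1,\qquad D=D_1+D_2,\qquad\E_\mu D_1^2\le\gamma,\qquad\E_\mu|D_2|\le\zeta.
\end{align}
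The part $D_1$ accounts for sampling noise and $D_2$ for contamination. Since $\nu\le2\mu$, no member of this set has new outcomes or much heavier tails. Define the \emph{local modulus}
\begin{align}\label{eq:modulus}
\omega_\mu(h;\lambda,\gamma,\zeta):=\sup_{\nu\in\NN_\mu(\gamma,\zeta)}|\MS_\nu(h;\lambda)-\MS_\mu(h;\lambda)|.
\end{align}
Measuring difficulty by a modulus of continuity goes back to Donoho and Liu \cite{donoho}, and the bound $\nu\le2\mu$ is taken from \cite{dang}. Neighborhoods that combine a divergence with total variation are used in robust optimization \cite{chan}.

\subsection{Contributions and limitations}\label{sec:overview}

We first sharpen (\ref{eq:old1}) to an equality with constant $\sqrt2$, using an identity valid at positive $\beta$. The identity also shows that the setting $\alpha=\beta$ is inconsistent for (\ref{eq:ms}).

Our main result is a finite-sample link in place of (\ref{eq:old1}) and (\ref{eq:old3}). We construct an empirical objective that \emph{equals} $\MS_\nu(h;\lambda)$ for some $\nu$ in a small neighborhood of $\mu$, for all $h$ and $\lambda$ at once. We then prove that this objective is locally minimax at every $\mu$, and that its minimizer attains the minimax excess mean-SD under moment bounds. To our knowledge, the exact representation, the local optimality and the matching learning bounds are new. The exponents in the learning bounds are the familiar ones of heavy-tailed mean estimation, applied to the squared loss.

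There are several limitations. Our procedure uses trimming in place of (\ref{eq:crit}), and it needs $\delta$ and an upper bound on $\eta$. The absolute constants are large. The objective can be evaluated in polynomial time, but we do not address its minimization over an infinite $\HH$, and we report no experiments. Optimality at each distribution is proved for evaluating one decision. For general classes, optimality is in the minimax sense.

\section{Theory}\label{sec:theory}

\subsection{The exact link to the mean-SD objective}

Write $\rho^*(u):=1-\sqrt{1-u^2}$ for $|u|\le1$, so that $u^2/2\le\rho^*(u)\le u^2$. Let $\UU_\beta$ be the set of functions $U$ with $|U|\le1$ and $\E_\mu\rho^*(U)\le\beta$.

\begin{prop}[Exact form of the criterion]\label{prop:dual}
For $0<\beta<\lambda$ and $\alpha\ge0$,
\begin{align}
\inf_{b>0}\mathrm C_\mu(h;a,b)&=\alpha a+\lambda\max_{U\in\UU_{\beta/\lambda}}\E_\mu U(\loss(h)-a),\label{eq:dual1}\\
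\inf_{a\in\RR,\,b>0}\mathrm C_\mu(h;a,b)&=\lambda\max\{\E_\mu U\loss(h):U\in\UU_{\beta/\lambda},\ \E_\mu U=\alpha/\lambda\},\label{eq:dual2}
\end{align}
where (\ref{eq:dual2}) requires $\alpha^2\le2\lambda\beta-\beta^2$. If $\alpha/\sqrt\beta\to\widetilde\alpha<\infty$ as $\beta\to0_+$, then
\begin{align}
\inf_{b>0}\mathrm C_\mu(h;a,b)/\sqrt\beta&\to\widetilde\alpha a+\sqrt{2\lambda\E_\mu(\loss(h)-a)^2},\label{eq:lim1}\\
\inf_{a\in\RR,\,b>0}\mathrm C_\mu(h;a,b)/\sqrt\beta&\to\widetilde\alpha\E_\mu\loss(h)+\sqrt{(2\lambda-\widetilde\alpha^2)\V_\mu\loss(h)},\label{eq:lim2}
\end{align}
where (\ref{eq:lim2}) requires $\widetilde\alpha^2<2\lambda$.
\end{prop}

The proof uses the convex duality familiar from distributionally robust optimization \cite{shapiro}. For $\alpha=0$ and $\lambda=1$, the value (\ref{eq:dual2}) is the largest increase of the mean over a set lying between $\NN_\mu(\beta,0)$ and $\NN_\mu(2\beta,0)$. Thus Sun's criterion is itself a local modulus.

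The limit (\ref{eq:lim2}) equals $\widetilde\alpha\MS_\mu(h;\lambda)$ when $\widetilde\alpha^2=2\lambda/(1+\lambda)$. The choice $\alpha=\beta$ gives $\widetilde\alpha=0$ instead, and the mean drops out.

\begin{prop}[Inconsistency when $\alpha=\beta$]\label{prop:incons}
Fix $\lambda,\beta_0,y>0$, and let $\xi$ be a uniform random sign. Let $\HH=\{h_1,h_2\}$, with $\loss(h_1)=\xi$ and $\loss(h_2)=y+\xi/2$, and let $\eta=0$. Almost surely, for all large $n$, the algorithm of \cite{holland} prefers $h_2$, although $\MS_\mu(h_2;\lambda)-\MS_\mu(h_1;\lambda)=y-\sqrt\lambda/2$ can be arbitrarily large.
\end{prop}

Retuning $\alpha$ does not make the joint minimization robust. Taking $U$ constant in the empirical version of (\ref{eq:dual2}) shows that the optimized objective is at least $\alpha$ times the sample mean. One huge loss can therefore rule out the best decision. This leads us to a different objective.

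\subsection{An algorithm for finite samples}

Let $1\le m<n/3$ be an integer. For a function $f$ of the data, sort its observed values as $f_{(1)}\le\dots\le f_{(n)}$ and set
\[
T_m(f):=\frac1{n-3m}\sum_{i=2m+1}^{n-m}f_{(i)}.
\]
This discards the $m$ largest and the $2m$ smallest values. Let $\QQ_h$ be the span of $1$, $\ell(h;\cdot)$ and $\ell(h;\cdot)^2$. Call $\theta\in\RR^2$ \emph{feasible} for $h$ if
\begin{align}\label{eq:feasible}
c_0+c_1\theta_1+c_2\theta_2\le T_m\big(c_0+c_1\loss(h)+c_2\loss(h)^2\big)\qquad\text{for all }c_0,c_1,c_2\in\RR.
\end{align}
The unequal trimming is what makes these constraints compatible.

\begin{prop}[Feasibility]\label{prop:feasible}
For every sample and every $h$, a feasible $\theta$ exists, and each feasible $\theta$ satisfies $\theta_2\ge\theta_1^2$. It suffices to impose (\ref{eq:feasible}) for the polynomials $\pm x$ and $\pm(x-\loss_i(h))(x-\loss_j(h))$, $i<j$. Hence a feasible point is found by a linear program with two variables and $O(n^2)$ constraints.
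\end{prop}

Existence follows from Helly's theorem, as in the classical centerpoint theorem. Chen and Cherapanamjeri \cite{chen} use the same device, averaging over an intersection of large subsamples, to build an affine-equivariant median.

Given $0<\delta<1$, we measure complexity by either of
\begin{align}\label{eq:eps}
\eps:=\frac{\log(10|\HH|/\delta)}{n}\qquad\text{or}\qquad\eps:=\frac{d\log(en/d)+\log(2/\delta)}{n}.
\end{align}
The first choice is for finite $\HH$. The second is available when $\QQ:=\bigcup_h\QQ_h$ has pseudo-dimension at most $d$, with $1\le d\le n$. The pseudo-dimension is the VC dimension of the sets $\{(z,t):f(z)>t\}$, $f\in\QQ$. For example, $d=O(k)$ for linear predictors on $\RR^k$ under the squared, absolute or hinge loss, by the bound of \cite{goldberg} for classes defined by boundedly many polynomial inequalities of bounded degree. For infinite classes we assume the usual measurability conditions of empirical process theory.

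\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm 1: Concomitant trimming}\smallskip

\textbf{Inputs:} the observed data and parameters $\lambda$, $\delta$, $\eta$.

\textbf{Set:} $m=\lceil n(C_0\eps+2\eta)\rceil$, with $C_0$ as in Theorem \ref{thm:main}.

\textbf{Estimate:} given $h$, take any feasible $\theta$, and set $\mathsf M_n(h)=\theta_1$ and $\mathsf S_n(h)=\sqrt{\theta_2-\theta_1^2}$.

\textbf{Minimize:} return a minimizer $\mathsf H_n$ of $\widehat{\MS}_n(h;\lambda):=\mathsf M_n(h)+\sqrt\lambda\,\mathsf S_n(h)$.
}}
\medskip

\begin{thm}[Exact representation]\label{thm:main}
There are absolute constants $C_0,C_1\ge1$ such that the following holds whenever $m\le n/400$. With probability at least $1-\delta$, for every $h\in\HH$ there is a distribution $\nu_h\in\NN_\mu(C_1\eps,C_1\eta)$ with
\[
\mathsf M_n(h)=\E_{\nu_h}\loss(h)\qquad\text{and}\qquad\mathsf S_n(h)^2=\V_{\nu_h}\loss(h).
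\]
On this event, writing $\omega(h):=\omega_\mu(h;\lambda,C_1\eps,C_1\eta)$, we have for all $\lambda\ge0$
\begin{align}
|\widehat{\MS}_n(h;\lambda)-\MS_\mu(h;\lambda)|&\le\omega(h)\qquad\text{for all }h\in\HH,\label{eq:uniform}\\
\MS_\mu(\mathsf H_n;\lambda)&\le\inf_{h\in\HH}\big[\MS_\mu(h;\lambda)+\omega(h)\big]+\omega(\mathsf H_n).\label{eq:oracle}
\end{align}
\end{thm}

An approximate minimizer adds its tolerance to (\ref{eq:oracle}). Because the representation is exact, the analogues of (\ref{eq:uniform}) and (\ref{eq:oracle}) hold on the same event for every function of the mean and variance, including the mean-variance objective.

For fixed $h$, the modulus vanishes as $\eps+\eta\to0$ (Lemma \ref{lem:moments}). So for finite $\HH$ and $\eta=0$, Algorithm 1 is consistent under finite variance alone. When $\eta=0$, the Cauchy--Schwarz inequality also gives
\[
|\mathsf M_n(h)-\E_\mu\loss(h)|\le\sqrt{C_1\eps\V_\mu\loss(h)}.
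\]
For one decision this is, up to a constant, the bound (\ref{eq:old3}) at the best unknown scale and without the shift.

\subsection{Optimality at every distribution}

The bound (\ref{eq:uniform}) cannot be improved by more than a constant factor near any $\mu$, even by an estimator designed for that $\mu$.

\begin{prop}[Local minimax optimality]\label{prop:local}
Let $\HH=\{h\}$, $\eps=\log(10/\delta)/n$, $\delta\le1/40$ and $m\le n/400$. Fix any $\mu$ and $\lambda\ge0$. Let $\NN^*$ and $\omega^*$ be the neighborhood (\ref{eq:nbhd}) and the modulus (\ref{eq:modulus}) with radii $\gamma=\log(1/\delta)/(8n)$ and $\zeta=\eta/8$.
\begin{enumerate}
\item[(i)] If the data are an $\eta$-contaminated sample from any $\nu\in\NN^*$, then with probability at least $1-\delta$ we have $|\widehat{\MS}_n(h;\lambda)-\MS_\nu(h;\lambda)|\le C\omega^*$.
\item[(ii)] For every estimator, there are $\nu\in\NN^*$ and an $\eta$-contamination under which it misses $\MS_\nu(h;\lambda)$ by at least $\omega^*/2$ with probability greater than $\delta$.
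\end{enumerate}
\end{prop}

Part (i) cannot be obtained by adding optimal error bounds for the mean and the SD. For instance, fix $\lambda>0$ and $\delta$, let $\eta=0$, and let the loss be Bernoulli with parameter $\kappa=(1+(1+\lambda)^{-1/2})/2$. This is the stationary point of $\kappa\mapsto\kappa+\sqrt{\lambda\kappa(1-\kappa)}$. Under each $\nu\in\NN^*$ the loss is Bernoulli with parameter $\kappa+O(n^{-1/2})$, so $\omega^*=O(1/n)$. The local minimax errors for the mean and the SD separately are both of order $n^{-1/2}$.

\subsection{Minimax rates for learning}

We now consider distributions satisfying
\begin{align}\label{eq:class}
\V_\mu\loss(h)\ge\sigma^2\quad\text{and}\quad\|\loss(h)-\E_\mu\loss(h)\|_p\le v\qquad\text{for all }h\in\HH.
\end{align}
With the convention $R^2/0=\infty$, define
\[
r:=\frac{d\log(en/d)+\log(2/\delta)}{n}+\eta,\qquad R:=v\,r^{1/2-1/p},\qquad\Psi:=\min\{R,R^2/\sigma\}.
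\]

\begin{prop}[Minimax excess mean-SD]\label{prop:minimax}
Let $20\le d\le n$, $\delta\le1/40$, $r\le c$ and $v>0$. Assume either that $\sigma=0$ and $2\le p<\infty$, or that $0<\sigma\le v/2$ and $2\le p\le4$.
\begin{enumerate}
\item[(i)] If $\QQ$ has pseudo-dimension at most $d$ and (\ref{eq:class}) holds, then Algorithm 1, with the second choice in (\ref{eq:eps}), satisfies with probability at least $1-\delta$
\[
\MS_\mu(\mathsf H_n;\lambda)-\inf_{h\in\HH}\MS_\mu(h;\lambda)\le C(1+\sqrt\lambda)\Psi.
\]
\item[(ii)] There are $\HH$ and $\ell$, with $\QQ$ of pseudo-dimension at most $d$, such that the following holds. For every learner, there are a $\mu$ satisfying (\ref{eq:class}) and an $\eta$-contamination under which its excess mean-SD is at least $c\sqrt\lambda\,\Psi$ with probability greater than $\delta$.
\end{enumerate}
\end{prop}

For $\lambda\ge1$ the two bounds agree up to an absolute constant. For fixed $0<\lambda<1$ they agree up to a factor depending only on $\lambda$. Algorithm 1 does not use $p$, $v$ or $\sigma$.

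At $p=2$ the rate does not decrease with $n$, which confirms the need for a distribution-dependent guarantee. In the construction for $\sigma=0$ the best decision has modulus zero, so the term $\omega(\mathsf H_n)$ cannot be dropped from (\ref{eq:oracle}).

\appendix

\section{Technical appendix}

We write $\E$ for $\E_\mu$, and omit $h$ and $\lambda$ when they are fixed. The empirical measure of the \emph{uncontaminated} sample is $\mu_n$.

\subsection{Known inequalities}

We use the following published results, in which $s>0$.
\begin{enumerate}
\item[(F1)] \emph{Bernstein's inequality} \cite[Thm.~2.10]{blm}. For bounded $g$, with probability at least $1-2e^{-s}$, we have $|(\mu_n-\mu)g|\le\|g\|_2\sqrt{2s/n}+s\sup|g|/(3n)$.

\item[(F2)] \emph{The DKW inequality} \cite{massart}. With probability at least $1-2e^{-s}$, the empirical distribution function of $N$ IID real variables is uniformly within $\sqrt{s/(2N)}$ of the true one.

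\item[(F3)] \emph{Covering numbers} \cite[Thm.~2.6.7]{vw}. A class of $[-1,1]$-valued functions of pseudo-dimension at most $d$ has $L^2(Q)$ covering numbers at most $(C/u)^{2d}$, for all radii $0<u\le1$ and all probability measures $Q$.

\item[(F4)] \emph{Suprema.} Suppose a class of $[-1,1]$-valued functions has such covering numbers at most $(A/u)^k$, where $A\ge e$ and $k\ge1$, and that its members satisfy $\|g\|_2\le w\le1$. Put $t=(k\log(A/w)+s)/n$. Then $\sup_g|(\mu_n-\mu)g|\le C(w\sqrt t+t)$ with probability at least $1-e^{-s}$. This is the expectation bound of \cite[Cor.~5.1]{cck} combined with the concentration inequality of \cite{bousquet}.

\item[(F5)] \emph{Testing} \cite[Lemmas 2.6 and 2.7]{tsybakov}. For a probability measure $\nu=(1+D)\mu$, the two error probabilities of any test between $\mu^{\otimes n}$ and $\nu^{\otimes n}$ sum to at least $\frac12\exp(-n\E D^2)$.
\end{enumerate}

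\subsection{Basic facts about the neighborhoods}

\begin{lem}\label{lem:nbhd}
\begin{enumerate}
\item[(a)] In (\ref{eq:nbhd}) we have $\E D^2\le\gamma+2\zeta$, and we may assume $|D_1|,|D_2|\le1$.
\item[(b)] For $\zeta'>0$, we have $\NN_\mu(\gamma,\zeta+\zeta')\subset\NN_\mu(2\gamma+2\zeta',\zeta)$.
\item[(c)] The set $\{(\E_\nu\loss,\E_\nu\loss^2):\nu\in\NN_\mu(\gamma,\zeta)\}$ is convex and compact. In particular, the supremum in (\ref{eq:modulus}) is attained.
\end{enumerate}
\end{lem}

\begin{proof}
(a) We have $\E D^2=\E DD_1+\E DD_2\le(\E D^2+\gamma)/2+\zeta$, which gives the first claim. For the second, replace $D_1$ pointwise by its projection onto the segment between $0$ and $D$. This increases neither $|D_1|$ nor $|D-D_1|$.

(b) Let $t=\zeta'/(\zeta+\zeta')$ and assume $|D_2|\le1$. Then $\E(tD_2)^2\le\zeta'$ and $\E|(1-t)D_2|\le\zeta$. Use the decomposition $D=(D_1+tD_2)+(1-t)D_2$.

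(c) The admissible pairs $(D_1,D_2)$ with $|D_1|,|D_2|\le1$ form a closed, bounded, convex subset of $L^2(\mu)^2$, which is therefore weakly compact. For integrable $f$, the map $(D_1,D_2)\mapsto\E Df$ is weakly continuous on this set, being the uniform limit of the same maps for truncations of $f$. Take $f=\loss$ and $f=\loss^2$.
\end{proof}

\begin{lem}[Size of the modulus]\label{lem:moments}
The modulus $\omega=\omega_\mu(h;\lambda,\gamma,\zeta)$ tends to zero as $\gamma+\zeta\to0$. Suppose $\|\loss-\E\loss\|_p\le v$ for some $p\ge2$. Put $t=\min\{1,\gamma+2\zeta\}$, $B=vt^{1/2-1/p}$ and $s^2=\V_\mu\loss$. Then $\omega\le(1+2\sqrt\lambda)B$. If $p\le4$, then also $\omega\le(1+2\sqrt\lambda)B^2/s$.
\end{lem}

\begin{proof}
If $s=0$ then $\omega=0$, so assume $s>0$. Let $X=\loss-\E\loss$ and $\nu=(1+D)\mu\in\NN_\mu(\gamma,\zeta)$, so that $\E D^2\le t$. The mean changes by $a=\E DX$, and $|a|\le s\sqrt t$. The variance changes by $\E DX^2-a^2$. Hence the SD changes by at most $|\E DX^2|/s+|a|$.

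For every $u>0$ we have $|\E DX^2|\le u\sqrt t+\E X^2\ind\{X^2>u\}$. This proves the first claim.

Since $|D|\le1$, we have $\|D\|_q\le t^{1/q}$ for $2\le q\le\infty$. H\"older's inequality gives $|\E DX^2|\le sv\|D\|_{2p/(p-2)}\le sB$. Also $|a|\le B$, and the second claim follows.

If $p\le4$, then $p/(p-2)\ge2$, so $|\E DX^2|\le v^2\|D\|_{p/(p-2)}\le B^2$. Also $s|a|\le v^2\sqrt t\le B^2$. This proves the last claim.
\end{proof}

\begin{lem}[Extrapolation along mixtures]\label{lem:doubling}
Let $\nu\le4\mu$ be a probability measure, and put $\Delta(u):=\MS_{(1-u)\mu+u\nu}-\MS_\mu$. For $0<t<1$,
\[
|\Delta(1)|\le193\,t^{-2}\max\{|\Delta(t/2)|,|\Delta(t)|\}.
\]
\end{lem}

\begin{proof}
The variance under the mixture is the concave quadratic
\[
P(u)=(1-u)\V_\mu\loss+u\V_\nu\loss+u(1-u)(\E_\nu\loss-\E_\mu\loss)^2.
\]
If $P(0)=0$ then $\Delta\equiv0$, so assume $P(0)>0$. The mixture is at most $4\mu$, so $(1-u)P(0)\le P(u)\le4P(0)$.

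We have $(\sqrt P)''=(2PP''-(P')^2)/(4P^{3/2})$. The numerator is non-positive, and it is constant because $P'''=0$. The mean is affine in $u$, so $-\Delta''(u)=J(P(0)/P(u))^{3/2}$ for some constant $J\ge0$. Therefore
\[
J/8\le-\Delta''(u)\le J(1-u)^{-3/2},\qquad0\le u<1.
\]
Let $w$ be the maximum in the statement. Since $\Delta(0)=0$, the lower bound gives $3w\ge2\Delta(t/2)-\Delta(t)\ge Jt^2/32$, so $J\le96w/t^2$. Concavity gives $\Delta(1)\le\Delta(t)/t\le w/t$ and $\Delta'(0)\ge\Delta(t)/t\ge-w/t$. Finally,
\[
\Delta(1)=\Delta'(0)+\int_0^1(1-u)\Delta''(u)\,du\ge-w/t-2J\ge-193w/t^2.\qedhere
\]
\end{proof}

\subsection{Trimmed means and reweightings}\label{sec:trim}

In this subsection we put $\tau:=m/n$ and $\zeta:=64\tau$, with $m$ as in Algorithm 1, and we assume $\tau\le1/400$. Note that $\tau\ge C_0\eps$ and $\eta\le\tau/2$. For $f\in\QQ$ define
\[
b_f:=\inf\{t\ge0:\mu(|f|>t)\le\zeta\},\qquad\bar f:=\max\{-3b_f,\min\{f,3b_f\}\}.
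\]
Then $b_{tf}=|t|b_f$ and $\mu(|f|>b_f)\le\zeta$. If $b_f>0$, then also $\mu(|f|\ge b_f)\ge\zeta$.

\begin{lem}[The good event]\label{lem:event}
There is an absolute constant $C_2$ such that the following holds, with $\gamma:=C_2\eps$, whenever $C_0$ is large enough. With probability at least $1-\delta$, every $f\in\QQ$ satisfies
\begin{align}
(\mu_n-\mu)(f>t)&\le\tau/2\qquad\text{for all }t\ge3b_f,\label{eq:g1}\\
(\mu_n-\mu)\bar f&\le\sqrt\gamma\,\|\bar f\|_2+4\tau b_f.\label{eq:g2}
\end{align}
\end{lem}

\begin{proof}
\emph{Finite classes.} Fix $h$, put $s=n\eps$, and take $C_0\ge96^2$. We show that the claims hold for all $f\in\QQ_h$ with probability at least $1-10e^{-s}$. A union bound over $\HH$ then suffices.

We first find one set that contains the tails of all $f\in\QQ_h$. Let $f_1,f_2,\dots$ be dense in $\{f\in\QQ_h:b_f\le1\}$, in the topology of the finite-dimensional space $\QQ_h$. Among $f_1,\dots,f_k$, choose a basis of their span whose determinant has maximal absolute value. It has at most three elements. By Cramer's rule, each $f_j$ with $j\le k$ has coefficients in $[-1,1]$ in this basis. So $\max_{j\le k}|f_j|>3$ forces some basis element to exceed $1$ in absolute value, an event of probability at most $3\zeta$. Let $k\to\infty$ and put $\TT:=\{\sup_j|f_j|>3\}$. By density and homogeneity,
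\begin{align}\label{eq:tailset}
\mu(\TT)\le3\zeta,\qquad|f|\le3b_f\ \text{ outside }\TT\ \text{ for all }f\in\QQ_h.
\end{align}

Let $N$ be the number of uncontaminated sample points in $\TT$. By (F1), with probability at least $1-2e^{-s}$,
\[
|N/n-\mu(\TT)|\le\sqrt{6\zeta\eps}+\eps/3,
\]
and then $N/n\le4\zeta$. Given which points fall in $\TT$, their losses are IID from the conditional law. Each set $\{f>t\}$ is the preimage under $\loss$ of an interval or the complement of an interval. By (F2), with probability at least $1-2e^{-s}$, the conditional frequencies of all these sets are within $\sqrt{2s/N}$ of their conditional probabilities; this step is not needed if $N=0$. On both events, for all $f\in\QQ_h$ and all $t$,
\begin{align}\label{eq:taildev}
|(\mu_n-\mu)(\{f>t\}\cap\TT)|\le\sqrt{8\zeta\eps}+\sqrt{6\zeta\eps}+\eps/3\le48\sqrt{\tau\eps}\le\tau/2.
\end{align}
Together with (\ref{eq:tailset}), this proves (\ref{eq:g1}). Since $\bar f=\int_0^{3b_f}(\ind\{f>t\}-\ind\{-f>t\})\,dt$, it also gives
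\[
(\mu_n-\mu)(\bar f\ind_\TT)\le3\tau b_f.
\]

By (\ref{eq:tailset}), the functions $\bar f\ind_{\TT^c}=f\ind_{\TT^c}$ are bounded and form a vector space of dimension at most three. Give this space the norm
\[
\|g\|_*:=\sqrt{2\eps}\,\|g\|_2+(\eps/3)\sup|g|.
\]
Choose a basis $(g_j)$ of unit vectors with maximal absolute determinant (an Auerbach basis). Every $g$ then has coefficients of absolute value at most $\|g\|_*$. By (F1), with probability at least $1-6e^{-s}$, we have $|(\mu_n-\mu)g_j|\le1$ for all $j$. In that case
\[
(\mu_n-\mu)(\bar f\ind_{\TT^c})\le3\|\bar f\ind_{\TT^c}\|_*\le\sqrt{18\eps}\,\|\bar f\|_2+3\eps b_f.
\]
Adding the two parts proves (\ref{eq:g2}) for any $C_2\ge18$.

\emph{Classes of pseudo-dimension at most $d$.} Let $\mathcal G$ be either the class of indicators $\ind\{f>0\}$, $f\in\QQ$, or the class of members of $\QQ$ clipped to $[-1,1]$. Each is the image of $\QQ$ under a fixed non-decreasing map, so its pseudo-dimension is at most $d$. By (F3) and a grid on $[0,1]$, the class
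\[
\{ug:g\in\mathcal G,\ 0\le u\le1,\ \|ug\|_2\le\sqrt\eps\}
\]
meets the hypothesis of (F4) with $A=C$, $k=2d+1$ and $w=\sqrt\eps$. Since $d/n\le\eps\le1$, its deviations are at most $C\eps$ with probability at least $1-\delta/2$. Taking $u=\min\{1,\sqrt\eps/\|g\|_2\}$ gives
\[
|(\mu_n-\mu)g|\le C(\sqrt\eps\,\|g\|_2+\eps)\qquad\text{for all }g\in\mathcal G.
\]
Now $\QQ$ is closed under scaling and adding constants. For $t\ge3b_f$ we have $\mu(f>t)\le\zeta$, so the left side of (\ref{eq:g1}) is at most $C(8\sqrt{\tau\eps}+\eps)$. If $b_f>0$, applying the bound to $\bar f/(3b_f)$ shows that the left side of (\ref{eq:g2}) is at most $C(\sqrt\eps\,\|\bar f\|_2+3\eps b_f)$. If $b_f=0$, that side is zero. Both claims follow once $C_2$ and $C_0$ are large enough.
\end{proof}

The next lemma is deterministic. Its first step compares a trimmed mean with a clipped one, as in \cite{lugosi,oliveira}. Its second step absorbs every error term into a change of measure.

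\begin{lem}[Domination by a reweighting]\label{lem:dominate}
Suppose that $\gamma\le4\tau/9$, and that (\ref{eq:g1}) and (\ref{eq:g2}) hold for all $f\in\QQ_h$. Then for each $f\in\QQ_h$ there is a $\nu\in\NN_\mu(2\gamma,4\zeta)$ with $T_m(f)\le\E_\nu f$.
\end{lem}

\begin{proof}
Since $\QQ_h$ contains the constants, we may assume $T_m(f)=0$. Write $b=b_f$. Let $I$ be the set of $n-3m$ indices retained by $T_m(f)$.

\emph{Step 1: clipping.} For $t\ge3b$, (\ref{eq:g1}) and $\eta\le\tau/2$ show that at most $n\mu(f>t)+m$ observed values exceed $t$. The $m$ largest are discarded, so at most $n\mu(f>t)$ retained values exceed $t$. Integrating over $t\ge3b$ gives
\[
\frac1n\sum_{i\in I}(f(\widetilde{\mathsf Z}_i)-3b)_+\le\E(f-3b)_+.
\]
Next, $|\bar f|\le3b$. Restoring the $3m$ discarded points changes $n^{-1}\sum_{i\in I}\bar f(\widetilde{\mathsf Z}_i)$ by at most $9\tau b$. Undoing the contamination changes it by at most $6\eta b\le3\tau b$. By (\ref{eq:g2}),
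\[
\frac1n\sum_{i\in I}\bar f(\widetilde{\mathsf Z}_i)\le\E\bar f+\sqrt\gamma\,\|\bar f\|_2+16\tau b.
\]
Since $f\le\bar f+(f-3b)_+=\max\{f,-3b\}$ and $T_m(f)=0$, adding the two bounds yields
\begin{align}\label{eq:step1}
0\le\E\max\{f,-3b\}+\sqrt\gamma\,\|\bar f\|_2+16\tau b.
\end{align}

\emph{Step 2: reweighting.} If $b=0$, put $U=G=0$. Otherwise put
\[
U:=\sqrt\gamma\,\frac{\bar f}{\|\bar f\|_2},\qquad G:=\frac\zeta4\,\frac{\sign(f)\ind\{|f|\ge b\}}{\mu(|f|\ge b)}.
\]
When $b>0$ we have $\|\bar f\|_2\ge b\sqrt\zeta$, so $|U|\le3\sqrt{\gamma/\zeta}\le1/4$. Also $|G|\le1/4$ and $\E|G|=\zeta/4=16\tau$. In both cases define
\[
W:=(1+U+G)\ind\{f\ge-3b\},
\]
so that $0\le W\le3/2$. We claim that, pointwise,
\[
Wf\ge\max\{f,-3b\}+U\bar f+b|G|.
\]
On $\{f\ge-3b\}$ this holds because $Uf\ge U\bar f$ and $Gf\ge b|G|$. On the complement, the left side is zero and the right side is at most $-3b+3b/4+b/4\le0$. The expectation of the right side is exactly the right side of (\ref{eq:step1}). Hence $\E Wf\ge0$.

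\emph{Step 3: normalizing.} Write $W=1+U+U'$. On $\{f\ge-3b\}$ we have $U'=G$. The complement has probability at most $\zeta$, and there $-1/4\le U\le0$, so $|U'|\le1$. Thus $\E|U'|\le5\zeta/4=80\tau$, and
\[
w:=\E W\ge1-\sqrt\gamma-80\tau\ge1-\tfrac1{30}-\tfrac15\ge\tfrac34.
\]
Let $\nu:=(W/w)\mu$. Its density lies in $[0,2]$, and
\[
\frac Ww-1=\frac{U-\E U}{w}+\frac{U'-\E U'}{w}.
\]
The first term has second moment at most $16\gamma/9\le2\gamma$. The second has $L^1$ norm at most $10\zeta/3\le4\zeta$. So $\nu\in\NN_\mu(2\gamma,4\zeta)$ and $\E_\nu f\ge0=T_m(f)$.
\end{proof}

\section{Additional proofs}

\begin{proof}[Proof of Proposition \ref{prop:dual}]
Dividing (\ref{eq:crit}) by $\lambda$ and renaming $(\alpha/\lambda,\beta/\lambda)$ reduces all claims to the case $\lambda=1$. For $|u|\le1$, the Cauchy--Schwarz inequality gives $ux+b\sqrt{1-u^2}\le\sqrt{x^2+b^2}$. Equivalently,
\[
ux\le b\rho(x/b)+b\rho^*(u),
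\]
with equality at $u=x/\sqrt{x^2+b^2}$. Put $X=\loss-a$. It follows that $\E UX\le\beta b+b\E\rho(X/b)$ for all $U\in\UU_\beta$ and $b>0$.

For the converse, let $U_b=X/\sqrt{X^2+b^2}$. The map $b\mapsto\E\rho^*(U_b)$ is continuous, with limits $\mu(X\ne0)$ at zero and $0$ at infinity. If $\mu(X\ne0)>\beta$, some $b$ has $\E\rho^*(U_b)=\beta$, and equality holds for $(U_b,b)$. Otherwise $\sign(X)\in\UU_\beta$, and equality is approached as $b\to0_+$. This proves (\ref{eq:dual1}).

The set $\UU_\beta$ is convex and weakly compact in $L^2(\mu)$. The function $\alpha a+\E U(\loss-a)$ is affine and continuous in each of $a$ and $U$. By Sion's minimax theorem, we may exchange the infimum over $a$ with the maximum over $U$. The infimum over $a$ is $-\infty$ unless $\E U=\alpha$. The constant $U=\alpha$ belongs to $\UU_\beta$ when $\alpha^2\le2\beta-\beta^2$. This proves (\ref{eq:dual2}).

Every $U\in\UU_\beta$ has $\E U^2\le2\beta$, so $\E UX\le\sqrt{2\beta\E X^2}$. If also $\E U=\alpha$, then $\E U\loss\le\alpha\E\loss+\sqrt{(2\beta-\alpha^2)\V_\mu\loss}$. These give the upper bounds in (\ref{eq:lim1}) and (\ref{eq:lim2}).

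For the lower bounds, use $\rho^*(u)=u^2/2+O(u^4)$, and let $G$ be bounded. If $\E G^2<2$, then $\sqrt\beta G\in\UU_\beta$ for small $\beta$. If $\E G=0$ and $\E G^2<2-\widetilde\alpha^2$, then $\alpha+\sqrt\beta G\in\UU_\beta$ for small $\beta$. The two lower limits are therefore at least $\widetilde\alpha a+\E GX$ and $\widetilde\alpha\E\loss+\E G\loss$, respectively. Bounded functions are dense in $L^2(\mu)$, so taking the supremum over $G$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:incons}]
Let $\Gamma_n$ be the infimum over $(a,b)$ of the empirical objective at $h_1$. Substituting $a=y+a'/2$ and $b=b'/2$ shows that the infimum at $h_2$ is $\alpha y+\Gamma_n/2$.

Let $\bar\xi$ be the sample mean of the signs. Apply (\ref{eq:dual2}) to the empirical measure, with
\[
U=\alpha/\lambda+\tfrac12\sqrt{\beta/\lambda}\,(\xi-\bar\xi).
\]
Since $\alpha=\beta\to0$ and $\rho^*(u)\le u^2$, this choice is admissible for large $n$. It gives $\Gamma_n\ge-\beta+\frac12\sqrt{\lambda\beta}\,(1-\bar\xi^2)$. Almost surely $\bar\xi\to0$, so eventually $\Gamma_n>2\beta y=2\alpha y$. Then $h_2$ has the smaller objective.
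\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:feasible}]
The constant $c_0$ cancels in (\ref{eq:feasible}). For $q(x)=c_1x+c_2x^2$,
\[
q(\loss_i)-q(\loss_j)=(\loss_i-\loss_j)\big(c_1+c_2(\loss_i+\loss_j)\big).
\]
The lines $c_2=0$ and $c_1+c_2(\loss_i+\loss_j)=0$, $i<j$, cut the plane into closed cones, each generated by two rays. On each cone one permutation sorts the values $q(\loss_i)$, so both sides of (\ref{eq:feasible}) are linear there. It is thus enough to impose the constraints on the rays. Up to positive factors and added constants, these are the listed polynomials.

We now have finitely many half-planes in $\RR^2$. By Helly's theorem, they have a common point if every three of them do. Given $q_1,q_2,q_3$, let $I_k$ index the $m$ largest values of $q_k(\loss_i)$. Choose a set $I$ of $n-3m$ indices disjoint from $I_1\cup I_2\cup I_3$, and let $\theta$ be the average of $(\loss_i,\loss_i^2)$ over $I$. The average of $q_k(\loss_i)$ over $I$ is at most the average of the $n-3m$ largest values outside $I_k$, which is $T_m(q_k(\loss))$. So $\theta$ satisfies all three constraints.

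Finally, (\ref{eq:feasible}) for the polynomial $-(x-\theta_1)^2$ gives $\theta_1^2-\theta_2\le0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Use the notation of \S\ref{sec:trim}. Take $C_0$ large enough for Lemma \ref{lem:event}, and at least $9C_2/4$, so that $\gamma\le4\tau/9$. Work on the event of that lemma.

Fix $h$ and a feasible $\theta$. Let $K$ be the set of pairs $(\E_\nu\loss(h),\E_\nu\loss(h)^2)$ with $\nu\in\NN_\mu(2\gamma,4\zeta)$. By (\ref{eq:feasible}) and Lemma \ref{lem:dominate}, for all $c_1,c_2\in\RR$,
\[
c_1\theta_1+c_2\theta_2\le T_m\big(c_1\loss(h)+c_2\loss(h)^2\big)\le\sup_{x\in K}(c_1x_1+c_2x_2).
\]
By Lemma \ref{lem:nbhd}(c), $K$ is convex and compact. The separating hyperplane theorem therefore gives $\theta\in K$.

Since $n\eps\ge1$, we have $4\zeta=256\tau\le256(C_0+1)\eps+512\eta$. By Lemma \ref{lem:nbhd}(b), $\NN_\mu(2\gamma,4\zeta)\subset\NN_\mu(C_1\eps,C_1\eta)$ with $C_1=4C_2+512(C_0+1)$. This proves the representation.

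It follows that $\widehat{\MS}_n(h;\lambda)=\MS_{\nu_h}(h;\lambda)$ for all $\lambda$, which gives (\ref{eq:uniform}). Apply (\ref{eq:uniform}) to both sides of $\widehat{\MS}_n(\mathsf H_n;\lambda)\le\widehat{\MS}_n(h;\lambda)$ to obtain (\ref{eq:oracle}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:local}]
Put $\eps_0=\log(1/\delta)/n$. In this proof $\gamma=\eps_0/8$ and $\zeta=\eta/8$.

(i) Let $\nu=(1+D)\mu\in\NN^*$ and $A=16C_1$. We have $\eps\le2\eps_0$. Theorem \ref{thm:main}, applied to $\nu$, shows that with probability at least $1-\delta$ we have $\widehat{\MS}_n=\MS_{\nu'}$ for some $\nu'=(1+D')\nu\in\NN_\nu(A\gamma,A\zeta)$.

Then $\nu'\le4\mu$ and $\nu'=(1+D_1''+D_2'')\mu$, where $D_j''=D_j+(1+D)D_j'$. Using $0\le1+D\le2$, we get
\[
|D_1''+D_2''|\le3,\qquad\E(D_1'')^2\le2\gamma+4A\gamma\le6A\gamma,\qquad\E|D_2''|\le2A\zeta.
\]
Hence $(1-u)\mu+u\nu'\in\NN^*$ for $0\le u\le1/(3A)$. Lemma \ref{lem:doubling} gives $|\MS_{\nu'}-\MS_\mu|\le193(3A)^2\omega^*$. Since $|\MS_\nu-\MS_\mu|\le\omega^*$, the claim follows.

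(ii) Assume $\omega^*>0$, and let $\nu=(1+D)\mu\in\NN^*$ attain it. Suppose an estimator has error below $\omega^*/2$ with probability at least $1-\delta$ under both $\mu$ and $\nu$, for every contamination. Choosing the nearer of $\MS_\mu$ and $\MS_\nu$ gives a test whose error probabilities sum to at most $2\delta$. We show that this is impossible. Note that $\sqrt\delta/2>3\delta$, because $\delta\le1/40$.

If $\eta\le\eps_0$, then $\E D^2\le3\eps_0/8$ by Lemma \ref{lem:nbhd}(a). By (F5), the errors sum to at least $\sqrt\delta/2$ even without contamination.

If $\eta>\eps_0$, take $|D_1|\le1$ and define $\nu':=(1+D_1)\mu/(1+\E D_1)$. We have $|\E D_1|=|\E D_2|\le\zeta\le1/8$. Hence
\[
\E(d\nu'/d\mu-1)^2\le2\gamma=\eps_0/4,\qquad\mathrm{TV}(\nu,\nu')\le\tfrac12(\E|D_2|+|\E D_1|)\le\eta/8.
\]
Under $\mu$ the adversary does nothing. Under $\nu$ it converts each point independently into a draw from $\nu'$ by a maximal coupling, unless this would change more than $\eta n$ points. By the Chernoff bound, that exception has probability at most $(e/8)^{\eta n}\le e^{-\eta n}\le\delta$. By (F5), the errors sum to at least $\sqrt\delta/2-\delta>2\delta$.
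\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:minimax}]
(i) For small $c$, the condition $r\le c$ ensures $m\le n/400$. Lemma \ref{lem:moments}, with $t\le2C_1r$, gives $\omega(h)\le C(1+\sqrt\lambda)\Psi$ for all $h$. Now apply (\ref{eq:oracle}).

(ii) \emph{A common construction.} A data point is a pair $(x,\xi)$, where $\xi$ is a uniform sign independent of $x$. Put $k=\lfloor d/20\rfloor$. Each decision $h$ is given a set $A_h$ of at most $k$ values of $x$. For a number $0<\kappa\le1/2$, define
\[
\ell(h;x,\xi):=\sigma\xi+y\ind\{x\in A_h\},\qquad y:=v\kappa^{-1/p}/4.
\]
Our distributions will satisfy $\mu(A_h)\le\kappa$ for all $h$, and $\mu(A_h)=0$ for some $h$. The variance of each loss is then at least $\sigma^2$, and its centered $L^p$ norm is at most $\sigma+2y\kappa^{1/p}\le v$. So (\ref{eq:class}) holds, and the optimal mean-SD is $\sqrt\lambda\,\sigma$.

If $\mu(A_h)\ge\kappa/2$, then $\V_\mu\loss(h)\ge\sigma^2+B^2$ with $B=v\kappa^{1/2-1/p}/8$. The mean is non-negative, so the excess mean-SD of $h$ is at least
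\[
\sqrt\lambda\big(\sqrt{\sigma^2+B^2}-\sigma\big)\ge\tfrac13\sqrt\lambda\min\{B,B^2/\sigma\}.
\]
It therefore suffices to find $\kappa\ge cr$ for which the learner's output $\widehat h$ has $\mu(A_{\widehat h})\ge\kappa/2$ with probability greater than $\delta$.

To check the pseudo-dimension, suppose that $20k$ points $(x_i,\xi_i,t_i)$ are shattered. The pairs $(x_i,\xi_i)$ must be distinct. For a quadratic $q$, the pattern $\ind\{q(\ell(h;x_i,\xi_i))>t_i\}$ differs in at most $2k$ positions from $\ind\{q(\sigma\xi_i)>t_i\}$. The latter pattern depends only on $q(\sigma)$ and $q(-\sigma)$, so it takes at most $(20k+1)^2$ values. The total number of patterns is at most
\[
(20k+1)^2\sum_{j\le2k}\binom{20k}{j}\le441^k(10e)^{2k}<2^{20k},
\]
a contradiction. So the pseudo-dimension is less than $20k\le d$.

One of the three terms of $r$ is at least $r/3$. We treat each possibility.

\emph{The confidence and contamination terms.} Let $x\in\{0,1,2\}$, $\HH=\{1,2\}$ and $A_h=\{h\}$. Under $\mu_j$, let $x=j$ with probability $\kappa$, and $x=0$ otherwise. On a sample with all $x_i=0$ and random signs, the learner outputs some $j\in\{1,2\}$ with probability at least $1/2$. Take $\mu=\mu_j$ for this $j$.

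With $\kappa=\log(1/\delta)/(4n)$, all $x_i$ vanish with probability $(1-\kappa)^n\ge\sqrt\delta$. The learner then fails with probability at least $\sqrt\delta/2>\delta$.

With $\kappa=\eta/4$, Markov's inequality shows that with probability at least $3/4$, at most $\eta n$ of the $x_i$ are nonzero. The adversary resets them to zero, and the learner fails with probability at least $3/8$.

\emph{The dimension term.} We adapt the coupon-collector argument used for proper classification \cite{auer,bhmz}. Put $u=n/k$, $N=\lceil4u/\log u\rceil$ and $\kappa=1/N$. Since $u\ge1/r$, we may assume that $u$ exceeds any given absolute constant. As $d/40\le k\le d/20$, we have $\kappa\ge cd\log(en/d)/n$.

Let $x$ range over the grid $\{1,\dots,k\}\times\{0,\dots,N\}$. Let $\HH=\{0,\dots,N\}^k$ and $A_h=\{(j,h_j):j\le k\}$. Draw $h^*$ uniformly from $\HH$, and let $x$ be uniform on the $kN$ cells outside $A_{h^*}$. Then $\mu(A_h)$ is $\kappa$ times the fraction of coordinates in which $h$ differs from $h^*$.

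Let $Y_j$ count the unobserved cells in row $j$ other than $(j,h_j^*)$. Given the sample, $h_j^*$ is uniform over the $1+Y_j$ unobserved cells of that row. Hence $\Pr(\widehat h_j=h_j^*)\le\E(1+Y_j)^{-1}$, where the expectation is now over $h^*$ and the sample. For large $u$,
\[
\E Y_j=N\big(1-1/(kN)\big)^n\ge Ne^{-2u/N}\ge4\sqrt u/\log u\ge24.
\]
Given $h^*$, the events that two distinct cells are unobserved are negatively correlated, and the law of $Y_j$ does not depend on $h^*$. So the variance of $Y_j$ is at most $\E Y_j$. By Chebyshev's inequality,
\[
\E(1+Y_j)^{-1}\le2/\E Y_j+\Pr(Y_j\le\E Y_j/2)\le6/\E Y_j\le1/4.
\]
By Markov's inequality, with probability at least $1/2$ the learner gets at most half of the coordinates right. This remains true for some fixed $h^*$. For that $h^*$ we have $\mu(A_{\widehat h})\ge\kappa/2$ with probability at least $1/2>\delta$.
\end{proof}

\end{document}
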